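# A short proof of sufficiency for strong and weak measurable optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single short proof is given of two sufficiency theorems of Sánchez Licea for a fixed end-point problem of Lagrange with isoperimetric and mixed constraints. The theorems concern an extremal with a bounded measurable control. They assume the Legendre–Clebsch condition, positivity of the second variation on nonzero critical directions, and lower bounds for the Weierstrass excess function along nearby admissible processes. They yield a strict strong or weak minimum together with a growth estimate. The proof needs only Taylor's formula and weak compactness in $L^2$, and it dispenses with the original assumption that the set of active constraints is piecewise constant.

**Keywords:** optimal control; sufficiency; strong minima; weak minima; mixed and isoperimetric constraints; measurable controls

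**Mathematics Subject Classification:** 49K15

## 1. Introduction

This paper gives a short, self-contained proof of Theorems 2.1 and 2.2 of Sánchez Licea [11]. These theorems show that an extremal of a constrained problem of Lagrange is a strict strong, respectively weak, minimum if it satisfies the Legendre–Clebsch condition, a positivity condition on the second variation, and certain inequalities of Weierstrass type. The control may be any bounded measurable function, the Hessian of the Hamiltonian in the control may be singular, and no constraint qualification is imposed. We keep all of this generality and remove one hypothesis, namely that the set of active mixed constraints be piecewise constant in time.

The only earlier proof of these theorems known to us is the one in [11]. It follows the indirect method of Hestenes [4]; see for example [6, 8–10, 12] for other applications of that method. One takes a sequence of processes violating the conclusion, divides their deviations from the extremal by the square root of an integral growth functional, and extracts a critical direction on which the second variation is not positive. In [11] the passage to the limit uses weak convergence in $L^1$, auxiliary weights, an exhaustion of the interval by sets of uniform convergence, and a semicontinuity lemma with varying coefficients. The supporting lemmas come from [10], and the linearization of the isoperimetric and mixed constraints is referred to [8]. The weak theorem receives a second proof, based on lemmas from [9].

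We also argue indirectly, but two choices make this apparatus unnecessary.

- We divide by the uniform distance $d$ between the *states*. The limit then has norm one, so no argument is needed to show that it is nonzero. The same normalization serves both theorems, and no stability estimate for the differential equation is required.
- We discard the times at which the control or the velocity deviates by more than a threshold, which is $\sqrt d$ in the strong case. After normalization, the discarded part tends to zero in $L^1$. The remaining part is bounded in $L^2$, and Taylor's formula holds uniformly on it. One expansion then handles the dynamics, the mixed constraints and the second variation.

Both devices have precedents. Separating small from large control variations is a standard step in the theory of Milyutin and Osmolovskii [5]. It underlies the decomposition principle of Bonnans and Osmolovskii [2] and of Bonnans, Dupuis and Pfeiffer [1], which is the closest antecedent of our truncation. See also [3], where a related decomposition is used for multiple integrals. The results of [1] compare processes whose controls stay in a bounded set, a restriction absent from Theorem 2.1. Normalizing in a weaker norm is the familiar compactness argument that accompanies inequalities of Gårding type. For a simplified proof of a different sufficient condition, concerning weak minima under one control constraint, see [7]. Our contribution is to combine the two devices so that both theorems of [11] follow from one elementary lemma.

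Section 2 contains the problem, the two theorems and an example. In Section 3 we prove the lemma and deduce Theorem 2.1. In Section 4 we deduce Theorem 2.2.

## 2. The problem and the main results

Let $T=[t_0,t_1]$. A *process* is a pair $z=(x,u)$ with $x\colon T\to\mathbf R^n$ absolutely continuous and $u\in L^\infty(T;\mathbf R^m)$. Put $\|x\|:=\max_T|x|$ and $\|z\|:=\|x\|+\|u\|_\infty$. For a function $g(t,x,u)$, write $g[z](t):=g(t,x(t),u(t))$. Integrals without a domain are over $T$, the Lebesgue measure of a set $B$ is $|B|$, and $*$ means transpose.

Problem (P) is to minimize $I(z):=\int L[z]$ over the *admissible* processes, those for which

$$
\begin{cases}
\dot x=f[z]\ \text{ a.e.},\qquad x(t_0)=\xi_0,\qquad x(t_1)=\xi_1,\\
I_i(z)\le 0\ \ (1\le i\le k),\qquad I_j(z)=0\ \ (k<j\le K),\\
\varphi_\alpha[z]\le0\ \ (1\le\alpha\le r),\qquad \varphi_\beta[z]=0\ \ (r<\beta\le s)\quad\text{on }T,
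\end{cases}
$$

where $I_\gamma(z):=\int L_\gamma[z]$. The data $L$, $L_\gamma$, $f$ and $\varphi=(\varphi_1,\dots,\varphi_s)$ are defined on $T\times\mathbf R^n\times\mathbf R^m$ and are twice differentiable in $(x,u)$. Whenever $b$ is one of them, or one of their first or second derivatives in $(x,u)$, we assume:

**(A1)** $b$ is bounded on bounded sets.

**(A2)** $b[z]$ is measurable for every process $z$, and $\|b[z_q]-b[z]\|_\infty\to0$ whenever $\|z_q-z\|\to0$.

These conditions are contained in the standing assumptions of [11]. They hold if every such $b$ is continuous.

Fix an admissible process $z_0=(x_0,u_0)$. We use the following definitions.

• The first and second derivatives of $g$ in $(x,u)$ along $z_0$ are denoted by $g':=g_z[z_0]$ and $g'':=g_{zz}[z_0]$.

• Given $\lambda\in\mathbf R^K$, an absolutely continuous $\rho\colon T\to\mathbf R^n$ and $\mu\in L^\infty(T;\mathbf R^s)$, set

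$$
H:=\rho^*(t)f-L-\sum_{\gamma=1}^K\lambda_\gamma L_\gamma-\mu^*(t)\varphi,\qquad F_0:=-H-\dot\rho^*(t)x,
$$

$$
J_0(z):=\rho^*(t_1)\xi_1-\rho^*(t_0)\xi_0+\int F_0[z].
$$

We call $z_0$ an *extremal* with multipliers $(\rho,\mu,\lambda)$ if, almost everywhere and for all $i\le k$ and $\alpha\le r$,

$$
\dot\rho=-H_x^*[z_0],\quad H_u[z_0]=0,\quad \lambda_i\ge0,\quad\lambda_iI_i(z_0)=0,\quad\mu_\alpha\ge0,\quad\mu_\alpha\varphi_\alpha[z_0]=0.
$$

• The *second variation* is $J_0''(h):=\int h^*F_0''h$, for $h\in L^2(T;\mathbf R^{n+m})$.

• The cone $\mathcal Y$ of *critical directions* consists of the pairs $h=(y,v)$, with $y$ absolutely continuous and $v\in L^2(T;\mathbf R^m)$, such that

$$
\begin{cases}
\dot y=f'h\ \text{ a.e.},\qquad y(t_0)=y(t_1)=0,\\
\int L_i'h\le0\ \text{ if } i\le k\text{ and }I_i(z_0)=0,\qquad \int L_j'h=0\ \text{ if }j>k,\\
\varphi_\alpha'h\le0\ \text{ a.e. on }\{\varphi_\alpha[z_0]=0\}\text{ if }\alpha\le r,\qquad \varphi_\beta'h=0\ \text{ a.e. if }\beta>r.
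\end{cases}
$$

• The *Weierstrass excess* of a scalar function $g$ along $z=(x,u)$ is

$$
E_g[z]:=g[z]-g[(x,u_0)]-g_u[(x,u_0)](u-u_0).
$$

We write $E_0$ when $g=F_0$ and $E_\gamma$ when $g=L_\gamma$ $(1\le\gamma\le K)$. We also put $\mathcal E_\gamma(z):=\int E_\gamma[z]$ for $0\le\gamma\le K$.

• With $V(\pi):=(1+|\pi|^2)^{1/2}-1$, the deviation of an admissible $z$ from $z_0$ is measured by

$$
D(z-z_0):=\max\Big\{\int V(\dot x-\dot x_0),\ \int V(u-u_0)\Big\}.
$$

Since $x(t_0)=x_0(t_0)$, this agrees with the functional $D$ of [11], and it vanishes only when $z=z_0$.

**Theorem 2.1.** *Assume (A1) and (A2). Let $z_0$ be an extremal, and suppose that for some $\delta,\epsilon>0$:*

(i) $H_{uu}[z_0]\le0$ *a.e.*

(ii) $J_0''(h)>0$ *for every nonzero $h\in\mathcal Y$.*

(iii) *Every admissible $z$ with $\|x-x_0\|<\epsilon$ satisfies*

- (a) $E_0[z]\ge0$ *a.e.,*
- (b) $\mathcal E_0(z)\ge\delta D(z-z_0)$,
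- (c) $\mathcal E_0(z)\ge\delta|\mathcal E_\gamma(z)|$ *for* $1\le\gamma\le K$.

*Then there are $\theta_1,\theta_2>0$ such that*

$$
I(z)\ge I(z_0)+\theta_2D(z-z_0) \tag{1}
$$

*for every admissible $z$ with $\|x-x_0\|<\theta_1$. Thus $z_0$ is a strict strong minimum of* (P).

**Theorem 2.2.** *Assume (A1) and (A2). Let $z_0$ be an extremal satisfying* (i) *and* (ii). *Suppose that, for some $\delta,\epsilon>0$, every admissible $z$ with $\|z-z_0\|<\epsilon$ satisfies*

- (a′) $\mathcal E_0(z)\ge\delta\int V(u-u_0)$,
- (b′) $\mathcal E_0(z)\ge\delta|\mathcal E_\gamma(z)|$ *for* $1\le\gamma\le K$.

*Then there are $\theta_1,\theta_2>0$ such that* (1) *holds for every admissible $z$ with $\|z-z_0\|<\theta_1$. Thus $z_0$ is a strict weak minimum of* (P).

In [11], Theorem 2.2 is stated with $\int V(u-u_0)$ in place of $D(z-z_0)$ in (1), and that estimate follows from ours. Both theorems there also assume that $t\mapsto\{\alpha\le r:\varphi_\alpha[z_0](t)=0\}$ is piecewise constant. The next example shows that the other hypotheses do not imply this.

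**Example 2.3.** Let $\Gamma\subset[0,1]$ be a Cantor set of positive measure, and let $\sigma\colon[0,1]\to\{-1,1\}$ be measurable. Minimize $\int_0^1(u_1^2-\sinh^2x)$ subject to

$$
\dot x=u_1u_2,\qquad x(0)=x(1)=0,\qquad -u_1-\operatorname{dist}(t,\Gamma)\le0,\qquad u_2-\sigma(t)=0.
$$

The process $x_0=0$, $u_0=(0,\sigma)$ is an extremal with $\rho=0$ and $\mu=0$, and $H_{uu}=\operatorname{diag}(-2,0)$. Critical directions satisfy $v=(\sigma\dot y,0)$. Hence $J_0''(h)=2\int(\dot y^2-y^2)$, which is positive for $h\neq0$ by Wirtinger's inequality. Admissible processes satisfy $E_0[z]=u_1^2=|u-u_0|^2=\dot x^2$, so (iii) holds with $\delta=1$. Theorem 2.1 therefore applies, although the inequality constraint is active exactly on $\Gamma$.

## 3. Proof of Theorem 2.1

Throughout this section $z_0$ is an extremal. For admissible $z$, integrating $\frac{d}{dt}(\rho^*x)$ gives

$$
J_0(z)=I(z)+\sum_\gamma\lambda_\gamma I_\gamma(z)+\int\mu^*\varphi[z]\le I(z),
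$$

with equality at $z_0$. Together with the equations for $H_x$ and $H_u$, this shows that

$$
F_0'=0\ \text{ a.e.},\qquad \int\big(F_0[z]-F_0[z_0]\big)\le I(z)-I(z_0). \tag{2}
$$

Since $\rho$, $\mu$ and $\dot\rho=-H_x^*[z_0]$ are essentially bounded, $F_0$ inherits (A1) and (A2), apart from a null set of times. Also, the identity $V(\pi)=|\pi|^2/(1+\sqrt{1+|\pi|^2})$ gives

$$
\tfrac13|\pi|\min\{|\pi|,1\}\le V(\pi)\le\tfrac12|\pi|^2. \tag{3}
$$

We first record two forms of Taylor's formula. The first places no bound on the control.

**Lemma 3.1.** *Let $g$ be $F_0$, one of the $L_\gamma$, or a component of $f$ or $\varphi$. For a process $z$, put $p:=z-z_0$ and $d:=\|x-x_0\|$.*

a. *There is a constant $C$, independent of $z$, such that if $d\le1$, then*

$$
\big|g[z]-g[z_0]-g'p-E_g[z]\big|\le Cd\,(d+|u-u_0|)\quad\text{a.e.}
$$

b. *Given $\eta>0$, if $\|p\|$ is small enough, then*

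$$
\big|g[z]-g[z_0]-g'p-\tfrac12p^*g''p\big|\le\eta|p|^2\quad\text{a.e.}
$$

*Proof.* The expression to be estimated in (a) equals

$$
\big\{g[(x,u_0)]-g[z_0]-g_x[z_0](x-x_0)\big\}+\big\{g_u[(x,u_0)]-g_u[z_0]\big\}(u-u_0).
$$

The bounds on $g_{xx}$ and $g_{ux}$ from (A1) show that the two braces are $O(d^2)$ and $O(d)$.

The expression in (b) equals

$$
\int_0^1(1-\tau)\,p^*\big(g_{zz}[z_0+\tau p]-g''\big)p\,d\tau.
$$

If $\|p\|$ is small, (A2) shows that for each $\tau$ the matrix in parentheses has norm at most $\eta$ for almost every $t$. This matrix is jointly measurable in $(t,\tau)$, because $g_{zz}$ is a limit of difference quotients of the Carathéodory function $g_z$. By Fubini's theorem, for almost every $t$ the bound holds for almost every $\tau$, and (b) follows. □

The next lemma is the whole argument. Given admissible processes $z_q=(x_q,u_q)$, put

$$
d_q:=\|x_q-x_0\|,\qquad w_q:=\max\{|\dot x_q-\dot x_0|,\,|u_q-u_0|\},\qquad D_q:=D(z_q-z_0).
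$$

**Lemma 3.2.** *Assume* (i). *Suppose there are a constant $c>0$ and numbers $a_q\to0$ with $a_q\ge\sqrt{d_q}$ such that, for all $q$,*

$$
I(z_q)<I(z_0)+D_q/q, \tag{4}
$$

$$
E_0[z_q]\ge0\quad\text{a.e. on }B_q:=\{t:w_q(t)>a_q\}, \tag{5}
$$

$$
D_q+\sum_{\gamma=1}^K|\mathcal E_\gamma(z_q)|\le c\,\big(\mathcal E_0(z_q)+d_q^2\big). \tag{6}
$$

*Then there is $h=(y,v)\in\mathcal Y$ with $\|y\|=1$ and $J_0''(h)\le0$.*

*Proof.* We consider only large $q$, so that $d_q\le a_q^2\le1$. By (4), $z_q\ne z_0$, and so $D_q>0$. Let $\chi_q$ be the indicator function of $T\setminus B_q$.

*Step 1: the size of the deviation.* By (3),

$$
\int\chi_qw_q^2+a_q\int_{B_q}w_q=\int w_q\min\{w_q,a_q\}\le6D_q. \tag{7}
$$

The Cauchy–Schwarz inequality and $d_q\le a_q^2$ then give

$$
d_q\int w_q\le d_q\sqrt{6|T|D_q}+6a_qD_q.
$$

Hence, by Lemma 3.1(a) for $F_0$, (2) and (4),

$$
\mathcal E_0(z_q)\le\frac{D_q}q+Cd_q\int(d_q+w_q)\le o(D_q)+O\big(d_q^2+d_q\sqrt{D_q}\big). \tag{8}
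$$

Insert (8) in (6) and divide by $D_q$. The result is

$$
1\le o(1)+O\big(d_q^2/D_q+d_q/\sqrt{D_q}\big),
$$

so $d_q^2/D_q$ is bounded away from zero for large $q$. Thus $d_q>0$ and $D_q=O(d_q^2)$. Returning to (6)–(8) and using $d_q^2/a_q\le a_qd_q$, we obtain, for $1\le\gamma\le K$,

$$
\mathcal E_\gamma(z_q)=O(d_q^2),\qquad \|\chi_qw_q\|_2=O(d_q),\qquad\int_{B_q}w_q=O(a_qd_q),\qquad|B_q|=O(d_q). \tag{9}
$$

The last estimate follows from the preceding one because $w_q>a_q$ on $B_q$.

*Step 2: the limit direction.* Put

$$
(y_q,v_q):=(z_q-z_0)/d_q,\qquad h_q:=(\chi_qy_q,\chi_qv_q).
$$

By (9), $\chi_q(\dot y_q,v_q)$ is bounded in $L^2$, and $(1-\chi_q)(\dot y_q,v_q)\to0$ in $L^1$. Pass to a subsequence along which $\chi_q(\dot y_q,v_q)$ converges weakly in $L^2$ to some $(\zeta,v)$. Set $y(t):=\int_{t_0}^t\zeta$ and $h:=(y,v)$.

The functions $\int_{t_0}^t\chi_q\dot y_q$ converge to $y$ pointwise. They are equicontinuous by the Cauchy–Schwarz inequality, so they converge uniformly. They differ from $y_q$ by at most $\int_{B_q}|\dot y_q|$, which tends to zero. Hence $y_q\to y$ uniformly, and therefore

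$$
\|y\|=1,\qquad y(t_0)=y(t_1)=0.
$$

Since $|B_q|\to0$, we also have $\chi_qy_q\to y$ strongly in $L^2$, and so $h_q\rightharpoonup h$ weakly in $L^2$.

The process $(x_q,\,u_0+\chi_q(u_q-u_0))$ agrees with $z_q$ off $B_q$ and lies within $d_q+a_q$ of $z_0$. Applying Lemma 3.1(b) to it and multiplying by $\chi_q$, we get, for each $g$ of that lemma,

$$
\chi_q\frac{g[z_q]-g[z_0]}{d_q}=g'h_q+\tfrac12d_q\,h_q^*g''h_q+o(d_q)|h_q|^2\quad\text{a.e.}, \tag{10}
$$

where the factor $o(d_q)$ is uniform in $t$.

*Step 3: $h$ is critical.* Since $d_q|h_q|\le d_q+a_q\to0$ and $h_q$ is bounded in $L^2$, the last two terms of (10) tend to zero in $L^2$. So the left side of (10) converges weakly to $g'h$. We apply this three times.

- For $g=f$, taken componentwise, the left side is $\chi_q\dot y_q$. Hence $\dot y=f'h$ a.e.
- For $g=\varphi_\beta$ with $\beta>r$, it is zero. Hence $\varphi_\beta'h=0$ a.e.
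- For $g=\varphi_\alpha$ with $\alpha\le r$, it is nonpositive on the fixed measurable set $\{\varphi_\alpha[z_0]=0\}$. Hence $\varphi_\alpha'h\le0$ a.e. on that set.

For the isoperimetric constraints, note that $(y_q,v_q)-h_q\to0$ in $L^1$. Lemma 3.1(a) and (9) give

$$
\frac{I_\gamma(z_q)-I_\gamma(z_0)}{d_q}=\int L_\gamma'\,(y_q,v_q)+\frac{\mathcal E_\gamma(z_q)}{d_q}+O\Big(\int(d_q+w_q)\Big)\longrightarrow\int L_\gamma'h.
$$

The left side is zero if $\gamma>k$, and it is nonpositive if $\gamma\le k$ and $I_\gamma(z_0)=0$. Thus $h\in\mathcal Y$.

*Step 4: the second variation.* Recall that $F_0'=0$. Estimate $F_0[z_q]-F_0[z_0]$ by (10) off $B_q$, and by Lemma 3.1(a) and (5) on $B_q$. With (2) and (4), this gives

$$
\frac{D_q}{q\,d_q^2}\ge\int\frac{F_0[z_q]-F_0[z_0]}{d_q^2}\ge\tfrac12J_0''(h_q)-o(1)-C\int_{B_q}\Big(1+\frac{w_q}{d_q}\Big).
$$

By Step 1, the left side and the last integral tend to zero. Hence $\limsup J_0''(h_q)\le0$. Now write

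$$
J_0''(h_q)=J_0''(h)+2\int h^*F_0''(h_q-h)+J_0''(h_q-h).
$$

The middle term tends to zero by weak convergence. In the last term, the parts containing $\chi_qy_q-y$ tend to zero, because this factor tends to zero strongly in $L^2$ and the other factor is bounded. The remaining part is nonnegative, since $F_{0uu}[z_0]=-H_{uu}[z_0]\ge0$ by (i). Therefore $J_0''(h)\le\liminf J_0''(h_q)\le0$. □

*Proof of Theorem 2.1.* If the conclusion fails, then for each $q$ there is an admissible $z_q$ satisfying $d_q<\min\{\epsilon,1/q\}$ and (4). Take $a_q:=\sqrt{d_q}$. Condition (iii)(a) gives (5), and conditions (iii)(b) and (iii)(c) give (6) with $c=(K+1)/\delta$. The direction supplied by Lemma 3.2 contradicts (ii). □

## 4. Proof of Theorem 2.2

We apply the same lemma with a threshold at which nothing is discarded.

*Proof.* If the conclusion fails, then for each $q$ there is an admissible $z_q$ satisfying $\|z_q-z_0\|<\min\{\epsilon,1/q\}$ and (4). By (A1), $f$ is Lipschitz in $(x,u)$ on bounded sets, uniformly in $t$. So there is a constant $\kappa$ such that

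$$
w_q\le\kappa\,(d_q+|u_q-u_0|)\quad\text{a.e.}
$$

Thus $a_q:=\max\{\sqrt{d_q},\|w_q\|_\infty\}$ tends to zero. With this choice $B_q$ is a null set, so (5) holds. Since $|u_q-u_0|\le1$ a.e., (3) and (a′) give

$$
D_q\le\frac12\int w_q^2\le\kappa^2\Big(|T|d_q^2+\int|u_q-u_0|^2\Big)\le\kappa^2\Big(|T|d_q^2+\frac3\delta\,\mathcal E_0(z_q)\Big).
$$

As $\mathcal E_0(z_q)\ge0$, this inequality and (b′) yield (6). The direction supplied by Lemma 3.2 again contradicts (ii). □

## 5. Conclusions

Both sufficiency theorems of [11], with their growth estimates, follow from Lemma 3.2. Along a sequence violating the growth estimate, the Weierstrass hypotheses force $D(z_q-z_0)=O(\|x_q-x_0\|^2)$. Large deviations of the control and the velocity can then be discarded, and one weak limit in $L^2$ produces a nonzero critical direction with nonpositive second variation. The argument uses only the measurability of the sets on which the mixed constraints are active, which is why piecewise constancy can be dropped.
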